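# Policy Learning Without Classification: The Case of Latent Groups and Imperfect Adherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment guidelines are often learned from observational data in which a latent health state drives both prescriptions and outcomes. Langevin (2026) proposes to remove this confounding by classifying patients with many covariates, and treats imperfect adherence as a further complication. I show that the roles can be reversed. When the groups' covariate distributions overlap and adherence is perfect, no number of covariates secures identification. Imperfect adherence can secure it with one covariate and no instrument. With $\bar D$ semi-continuous treatments and dose–response curves that are only assumed continuous, $K$ latent groups are generically identified if and only if $K\le 2\bar D$. I also find the exact threshold for every finite design with linear restrictions, and show when groups missed by the covariates are detectable. An estimator that classifies no patient attains the minimax rate $N^{-\alpha/(2\alpha+1)}$ for group effects and policy regret under smoothness $\alpha$. It attains $N^{-1/2}$ when responses are linear in adherence and a rank condition holds. The constants do not depend on the number of covariates.

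**JEL Codes:** C14; C21; C38; C44; I18.
**Keywords:** Policy Rule, Unobserved Heterogeneity, Adherence, Finite Mixtures, Proxy Variables, Minimax Regret.

## 1 Introduction

A health authority that writes a guideline needs to know which treatment works for which patient. Its evidence often comes from routine care, where physicians respond to aspects of health that the records capture imperfectly. The main guarantees for policy learning assume that observed covariates remove this selection, or that an instrument is available (Kitagawa and Tetenov, 2018; Athey and Wager, 2021; Zhou et al., 2023).

Langevin (2026) proposes an alternative called *group-wise unconfoundedness*. Patients belong to a few latent groups, and treatment and adherence are exogenous within each group. He estimates the groups with a weighted K-means algorithm and builds policy rules from their conditional average treatment effects (CATEs). His convergence rate relies on every patient being classified correctly in the limit, with the number of covariates $p$ growing faster than the sample size $N$. This leaves open when group-wise unconfoundedness permits policy learning if patients cannot be classified.

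In this paper, I answer that question using another feature of his framework. Adherence is semi-continuous: some patients take nothing, many complete their treatment, and the others fall in between. Within a group, taking almost none of a drug is like taking nothing, and taking almost all of it is like completing it. A mixture of groups generally violates these equalities, because its composition jumps at the mass points. The covariates reveal the linear span of the groups' distributions, and the equalities single out the groups within that span.

The first contribution is an exact identification threshold (Theorem 1). Each treatment design considered has a *capacity*, and the model is generically identified precisely when the number of groups does not exceed it. The capacity is one under perfect adherence and $2\bar D$ with $\bar D$ semi-continuous treatments. The latter result uses no functional form for covariates, selection, or outcomes. Above capacity, the same data can mean that a treatment helps at every covariate value or harms at every covariate value.

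The second contribution concerns hidden groups. Proxy methods usually assume that the covariates are rich enough for the confounder. Under an observable rank condition, the data generically reveal whether this is so, however large the true number of groups (Theorem 2).

The third contribution is an estimator of the CATEs and of feasible policy rules, with finite-sample bounds and a matching minimax lower bound (Theorems 3 and 4). These bounds allow any $p$ and allow the best classifier to err with constant probability. This matters because the classification guarantee in Langevin (2026) does not hold under its stated moment assumptions (Section 4).

This paper relates to three strands of literature. The first studies mixtures and proxies. Henry et al. (2014) show that one excluded variable leaves a $K$-component mixture partially identified, within a space of dimension $K(K-1)$. Point identification has been obtained from tail restrictions (Jochmans et al., 2017) or three conditionally independent measurements (Kruskal, 1977; Hu, 2008; Allman et al., 2009). Causal applications use two proxies (Kuroki and Pearl, 2014; Miao et al., 2018; Virk et al., 2026), three proxies or three simultaneous treatments (Saha et al., 2026), or a proxy for the untreated outcome itself (Park et al., 2024). Lan et al. (2026) estimate latent-class effects in experiments and leave latent confounding open. Here there is one proxy with an unknown distribution, and each patient receives at most one treatment.

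The second strand studies bunching. The idea that a jump at a mass point reveals confounding is due to Caetano (2015). Caetano et al. (2025) use bunching and deconvolution to identify effects near the mass point, and extrapolate under further smoothness of the selection bias. I identify entire group-specific curves, including for binary outcomes.

The third strand supplies tools. The sufficiency half of Theorem 1 combines Kruskal's argument with a dimension count that is an instance of the trisecant principle (Chiantini and Ciliberto, 2002; Domanov and De Lathauwer, 2016). The estimator combines a subspace search in the manner of Schmidt (1986) with reweighting in the manner of Bonhomme et al. (2017). To my knowledge, identification through adherence, the exact converse, the detection result, and the minimax rates are new.

Section 2 introduces the framework and Section 3 states the results. Section 4 returns to Langevin's application, and Section 5 concludes. All proofs are in Appendix A.

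## 2 Notation and General Framework

### 2.1 Notation

The econometrician observes $N$ independent copies of $(Y,T,X)$. The outcome is $Y\in[0,1]$ and the covariates are $X\in\mathbb R^p$. The treatment $T=(D,A)$ consists of an option $D\in\{0,\dots,\bar D\}$ and an adherence level $A\in[0,1]$. The null option has $A=0$ and is written $T=0$. Potential adherence and potential outcomes are $A(d)$ and $Y(t)$. The latent group $S\in\{1,\dots,K\}$, with $K\ge2$, has probabilities $w_s>0$. I write $\mathbb E_s$ for expectation given $S=s$.

**Assumption 1** (Group-wise unconfoundedness). *$A=A(D)$ and $Y=Y(T)$. Given $S$, the objects $X$, $D$, $\{A(d)\}_d$ and $\{Y(t)\}_t$ are mutually independent.*

**Assumption 2** (Relevant covariates). *The distributions $P_1,\dots,P_K$ of $X$ in the groups are linearly independent.*

Assumption 1 adds to Langevin's condition that the covariates matter only through the group. It is a nonparametric version of the linear model in his Section 3.1. Proposition 2 below restores his baseline functions in the outcome equation.

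Assumption 2 allows heavy overlap, and a single covariate with $K$ values can satisfy it. It holds whenever some classifier is right more than half the time in every group, since the confusion matrix is then diagonally dominant.

If $Q_s$ denotes the distribution of $(T,Y)$ in group $s$, the observed distribution is

$$\sum_{s=1}^K w_s\,P_s\otimes Q_s. \tag{1}$$

Conversely, any such mixture can be generated under Assumption 1: given $S$, draw the four objects independently from the implied distributions. I therefore call $(w_s,P_s,Q_s)_{s\le K}$ a *model*.

### 2.2 Policy Rule and Treatment Effect Heterogeneity

The response curve of group $s$ is $m_s(t)=\mathbb E_s[Y(t)]=\mathbb E_s[Y\mid T=t]$, and its CATE is $\tau_s(t)=m_s(t)-m_s(0)$. The value of prescribing option $d$, allowing for imperfect adherence, is

$$V_s(d)=\mathbb E_s[Y(d,A(d))]=\mathbb E_s[Y\mid D=d].$$

A policy rule $\pi$ maps covariates to options. Its welfare, and its regret relative to a feasible class $\Pi$, are

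$$W(\pi)=\mathbb E[V_S(\pi(X))],\qquad \operatorname{Reg}(\pi)=\sup_{\pi'\in\Pi}W(\pi')-W(\pi).$$

The model determines all these quantities.

### 2.3 Treatment Designs

**Assumption 3** (Design). *One of the following holds in every group.*

- **(C)** *Semi-continuous. $T$ has positive mass at $0$ and at each $(d,1)$. The remaining mass has a density on each segment $\{d\}\times(0,1)$ that extends to a positive continuous function on $[0,1]$. Each $m_s(d,\cdot)$ is continuous on $[0,1]$, with $m_s(d,0)=m_s(0)$.*
- **(F)** *Finite. $T$ takes finitely many values, including $0$ and each $(d,1)$, all with positive probability. The vector of values of $m_s$ lies in a known linear space $\mathcal M$ that contains the constants and does not force $m_s(1,1)=m_s(0)$.*
- **(L)** *Linear. $m_s(0)=\beta_s$ and $m_s(d,a)=\beta_s+a\tau_{s,d}$. Every option has positive probability, and every active option has positive mean adherence.*

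In designs (C) and (F), let $f_s(t)$ be the mass or density of $T$ in group $s$.

**Definition 1.**

(i) The *cells* of design (F) are the values of $T$. The cells of design (C) are the atoms $0$ and $(d,1)$ and the limits $(d,0+)$ and $(d,1-)$. In design (C), $\mathcal M$ consists of the vectors with $\mu(d,0+)=\mu(0)$ and $\mu(d,1-)=\mu(d,1)$ for all $d\ge1$.

(ii) With $L$ cells, the *redundancy* is $r=L-\dim\mathcal M$. Cells $t,t'$ are *equivalent* if $\mu(t)=\mu(t')$ for all $\mu\in\mathcal M$. Let $\ell$ be the size of the largest equivalence class. The *capacity* is

$$K^*=\max\{r,\ell\}.$$

(iii) I also write $f_s,m_s\in\mathbb R^L$ for the values on the cells. The *cell parameter* is $\vartheta=(w_s,f_s,m_s)_{s\le K}$. "Almost every" and "generic" refer to Lebesgue measure on its finite-dimensional range.

| Design | $r$ | $\ell$ | $K^*$ |
|---|---|---|---|
| Perfect adherence, unrestricted responses | $0$ | $1$ | $1$ |
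| $A\in\{0,1\}$, non-initiators respond as if untreated | $\bar D$ | $\bar D+1$ | $\bar D+1$ |
| Linear responses, positive adherence, $n\ge1$ cells of partial adherence | $n$ | $1$ | $n$ |
| Semi-continuous adherence, continuous responses | $2\bar D$ | $\bar D+1$ | $2\bar D$ |

## 3 Methods

### 3.1 Identification

**Definition 2.**

(i) A model is *identified* if every model satisfying Assumptions 1–3 with the same design and observed distribution coincides with it, after relabeling and merging groups with the same $Q_s$. The competing model may have any number of groups.

(ii) The covariate distributions *overlap* if $P_s\le C_0P_u$ for all $s,u$ and some finite $C_0$.

(iii) The *observed span* $\mathcal H$ is the space of signed measures $\mathbb E[\varphi(X)\mathbf 1\{(T,Y)\in\cdot\}]$ with $\varphi$ bounded. An element is *admissible* if it is a probability distribution satisfying the design's restrictions on a single group.

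**Theorem 1.** *Suppose Assumptions 1–3 hold with design (C) or (F), and fix $P_1,\dots,P_K$.*

*(i) If $K\le K^*$, then for almost every $\vartheta$, every model with cell parameter $\vartheta$ is identified.*

*Suppose in addition that the covariate distributions overlap, $Y$ is binary, and $0<m_s<1$.*

*(ii) If $K>K^*$, there is a nonempty open set of cell parameters on which every model has*

$$\mathbb E[Y(1,1)-Y(0)\mid X]>0\quad\text{almost surely},$$

*while an observationally equivalent $K$-group model satisfying Assumptions 1–3 has the opposite strict inequality almost surely.*

*(iii) If $K\ge r+2$, the CATEs are unidentified for almost every $\vartheta$.*

**Corollary 1.** *With $\bar D$ semi-continuous treatments, the groups, their CATEs, and the welfare of every policy rule are generically identified for all relevant covariate distributions if and only if $K\le2\bar D$.*

**Theorem 2.** *Suppose Assumptions 1 and 3 hold with design (C) or (F). Fix any finite $K$ and any $P_1,\dots,P_K$, possibly linearly dependent. For almost every $\vartheta$, every model with that parameter and $\dim\mathcal H\le r$ has the following properties.*

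*(i) The admissible elements of $\mathcal H$ are exactly those $Q_s$ for which $P_s$ is not a linear combination of the other covariate distributions.*

*(ii) They span $\mathcal H$ if and only if Assumption 2 holds. In that case $K=\dim\mathcal H$.*

In design (C), the exceptional set in Theorem 1(i) involves only the finitely many cell values. The curves between the cells are arbitrary. Part (ii) shows that failure above capacity affects decisions. Any procedure for choosing between no treatment and a full course of option 1 has regret bounded away from zero in one of the two models, at every sample size.

Both $\dim\mathcal H\le r$ and the spanning property in Theorem 2 are features of the observed distribution. Under that rank condition, a mixture of hidden groups generically cannot pass for a single group. Either all groups are found, or the data contradict Assumption 2.

The next two results cover the specifications used by Langevin.

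**Proposition 1** (Linear responses). *Suppose Assumptions 1–3 hold with design (L). For one active option $d$, let $\nu_s$ be the distribution of adherence in group $s$. If the pairs $(\beta_s,\tau_{s,d})$ are distinct and the $2K$ measures $\nu_s(\mathrm da)$, $a\,\nu_s(\mathrm da)$ are linearly independent, the model is identified.*

**Proposition 2** (Baseline functions). *Weaken Assumption 1 so that, given $S$, only the three objects $D$, $\{A(d)\}_d$ and $(X,\{Y(t)\}_t)$ are mutually independent, and*

$$\mathbb E_s[Y(t)\mid X]=m_s(t)+B_s(X)$$

*for unknown functions $B_s$. Keep Assumption 2 and design (C) or (F). If $r\ge\max\{2K-1,K+\ell-1\}$, then the $w_s$, the $P_s$, the CATEs, and all welfare differences are identified for almost every $\vartheta$. In design (C), the condition is $K\le\bar D$.*

Proposition 1 places no bound on $K$. For example, let adherence be normal with distinct group means $\xi_s$ and common variance $\sigma^2$, censored to $[0,1]$. Its rank condition then holds, because the functions $e^{a\xi_s/\sigma^2}$ and $ae^{a\xi_s/\sigma^2}$ are linearly independent.

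### 3.2 CATE Estimation

The estimator takes $K$ as known. It uses a vector $Z$ of functions of $(T,Y)$ whose group means are, up to smoothing bias, points $\Phi_s$ of a known closed set $\mathcal V$. Products and ratios of cell vectors are entrywise.

For an atom $t$, put $z_t=\mathbf 1\{T=t\}$. In design (C), fix a smoothness level $\alpha>0$ and a bounded function $\chi$ supported on $[0,1]$, with $\int\chi=1$ and $\int u^j\chi(u)\,\mathrm du=0$ for integers $1\le j\le\alpha$. For a point or limit $(d,a)$ of a segment, put

$$z_{(d,a)}=h^{-1}\chi\big(\pm(A-a)/h\big)\,\mathbf 1\{D=d,\ 0<A<1\},\qquad h=\tfrac12N^{-1/(2\alpha+1)},$$

with the plus sign when $a\le1/2$ and the minus sign otherwise. In designs (C) and (F), with $t$ running over the cells, define

$$Z=(1,(z_t)_t,(z_tY)_t),\qquad \Phi_s=(1,f_s,f_sm_s),$$

$$\mathcal V=\{(1,g,g\mu):g\in\mathbb R^L,\ \mu\in\mathcal M\cap[0,1]^L\}.$$

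In design (L), take $z=\mathbf 1\{D=d\}(1,A,\dots,A^n)^\top$ for a fixed $n$ and the option $d$ of Proposition 1. Define $Z=(1,z(1,A),zY)$, where $z(1,A)$ is an $(n+1)\times2$ matrix, and $\Phi_s=\mathbb E_sZ$. The set $\mathcal V$ consists of all $(1,H,H\theta)$ with $\theta=(\beta,\tau)^\top$ and $\beta,\beta+\tau\in[0,1]$.

Let $\Phi$ be the matrix with columns $\Phi_s$. The covariates enter through a symmetric kernel $k(x,x')$.

**Assumption 4** (Uniform bounds). *For a known $\epsilon>0$:*

*(i) $w_s\ge\epsilon$, $\iint k^2\,\mathrm dP_s\mathrm dP_u\le1/\epsilon$, and the matrix $G=(\iint k\,\mathrm dP_s\mathrm dP_u)_{s,u}$ has smallest eigenvalue at least $\epsilon$.*

*(ii) The singular values of $\Phi$ lie in $[\epsilon,1/\epsilon]$, its rank is $K$, and*

$$\operatorname{dist}(\phi,\operatorname{span}\Phi)\ge\epsilon\min_s\|\phi-\Phi_s\|\quad\text{for all }\phi\in\mathcal V.$$

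*(iii) In (C) and (F), $f_s\ge\epsilon$. In (C), $f_s$ and $m_s$ have $\alpha$-Hölder norm at most $1/\epsilon$ on each segment. In (L), $\Pr[D=0\mid S=s]\ge\epsilon$ and $\mathbb E_s[A\mathbf 1\{D=d\}]\ge\epsilon$ for $d\ge1$.*

Part (i) quantifies Assumption 2. For the Gaussian kernel, Assumption 2 makes $G$ positive definite. For groups that differ in their second moments, a natural choice is $k(x,x')=1+(x^\top x')^2/p$, for which

$$c^\top Gc=\Big(\sum_sc_s\Big)^2+\frac1p\Big\|\sum_sc_s\mathbb E_s[XX^\top]\Big\|_F^2.$$

If $\mathbb E_s(u^\top X)^4\le M$ for all unit vectors $u$, the second moment of this kernel is at most $2+2M^2$, for every $p$.

Part (ii) quantifies identification, as the following lemma shows. Call the responses *distinct* if $m_s(t)\ne m_u(t)$ for every cell $t$ and all $s\ne u$. This holds almost everywhere.

**Lemma 1.** *In designs (C) and (F) with $K\le K^*$, for any distinct responses and almost every $(w,f)$, Assumption 4(ii) holds with one $\epsilon>0$ on a neighborhood of $\vartheta$. Under the conditions of Proposition 1, it holds for every sufficiently large $n$, with some $\epsilon>0$.*

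For functions $\psi,\psi'$ of $(T,Y)$, write

$$U(\psi,\psi')=\frac1{N(N-1)}\sum_{i\ne j}\psi_i\,k(X_i,X_j)\,\psi_j'^{\top}.$$

The estimator has three steps. Undefined quantities are set to zero.

1. **Span.** Compute $\hat\Omega=U(Z,Z)$. Let $\hat{\mathsf P}$ project on its $K$ leading eigenvectors. Let $\hat\Omega^-$ invert $\hat\Omega$ on that subspace and vanish on its orthogonal complement.
2. **Groups.** Let $\hat\Phi$ minimize $\|(I-\hat{\mathsf P})\Phi'\|_F$ over matrices with $K$ columns in $\mathcal V$ and singular values in $[\epsilon,1/\epsilon]$.
3. **Moments.** Estimate $\mathbb E_s\psi$ by $\hat{\mathbb E}_s\psi=\hat\Phi_s^\top\hat\Omega^-U(Z,\psi)$.

In (C) and (F), put $\hat m_s(t)=\hat{\mathbb E}_s[z_tY]/\hat{\mathbb E}_s[z_t]$ and $\hat\tau_s(t)=\hat m_s(t)-\hat m_s(0)$. In (L), put $\hat\beta_s=\hat{\mathbb E}_s[z_0Y]/\hat{\mathbb E}_s[z_0]$ and

$$\hat\tau_s(d,a)=a\,\frac{\hat{\mathbb E}_s[Y\mathbf 1\{D=d\}]-\hat\beta_s\hat{\mathbb E}_s[\mathbf 1\{D=d\}]}{\hat{\mathbb E}_s[A\mathbf 1\{D=d\}]}.$$

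In all designs, put $\hat V_s(d)=\hat{\mathbb E}_s[Y\mathbf 1\{D=d\}]/\hat{\mathbb E}_s[\mathbf 1\{D=d\}]$. Every ratio is truncated to $[-1,1]$. The optimization in Step 2 is nonconvex, but its dimension depends on neither $N$ nor $p$.

### 3.3 Feasible Policy Rules

Let $R=Z$, except that in design (C) it uses a fixed bandwidth. This bandwidth is chosen small enough, given the constants of Assumption 4, that $\Lambda=(\mathbb E_1R,\dots,\mathbb E_KR)$ is within $\epsilon/2$ of $\Phi$. Estimate $\Lambda$ by Step 3. With $+$ denoting the pseudoinverse and $\hat V(d)=(\hat V_s(d))_s$, define

$$\hat\Gamma_i(d)=\hat V(d)^\top\hat\Lambda^+R_i,\qquad \hat\pi\in\arg\max_{\pi\in\Pi}\frac1N\sum_{i=1}^N\hat\Gamma_i(\pi(X_i)).$$

Assume that $\Pi$ is countable and that, for each $d$, the sets $\{x:\pi(x)=d\}$ have VC dimension at most $v\ge1$.

**Theorem 3.** *Suppose Assumptions 1–4 hold. Let $\delta_N=N^{-\alpha/(2\alpha+1)}$ in design (C) and $\delta_N=N^{-1/2}$ in designs (F) and (L). After a suitable relabeling of the estimated groups,*

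$$\sup_{s,t}\mathbb E|\hat\tau_s(t)-\tau_s(t)|\le C\delta_N,\qquad \mathbb E\operatorname{Reg}(\hat\pi)\le C\big(\delta_N+\sqrt{v/N}\big).$$

*The constant depends only on $\epsilon$, $K$, the design, and $\alpha,\chi$ or $n$.*

**Theorem 4.** *Consider design (C) with $2\le K\le2\bar D$ and a class $\Pi$ containing the constant rules. Suppose $k$ satisfies Assumption 4(i), with some constant, for some overlapping covariate distributions. For every sufficiently small $\epsilon$, there is $c>0$ such that, for all large $N$,*

$$\inf_{\hat\tau}\sup\ \mathbb E\min_\sigma\max_s|\hat\tau_{\sigma(s)}(1,1)-\tau_s(1,1)|\ge cN^{-\alpha/(2\alpha+1)},$$

$$\inf_{\hat\pi}\sup\ \mathbb E\operatorname{Reg}(\hat\pi)\ge cN^{-\alpha/(2\alpha+1)}.$$

*Here $\sigma$ ranges over permutations, and the suprema are over binary-outcome models satisfying Assumptions 1–4.*

The regret bound in design (C) is therefore minimax whenever $v\le N^{1/(2\alpha+1)}$. In designs (F) and (L), it has the $\sqrt{v/N}$ order that Kitagawa and Tetenov (2018) obtain without latent confounding.

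## 4 Implications for the Hepatitis C Application

Theorem 1 of Langevin (2026) states that his classifier errs with probability $O(1/p)$. It assumes finite fourth moments and that the triangular factors of the groups' inverse covariance matrices differ in a nonvanishing share of their entries.

These assumptions are insufficient. Let $U$ be the lower triangular matrix of ones, let $\Sigma=(UU^\top)^{-1}$, and put

$$P_s=\frac12\mathcal N(0,s\Sigma)+\frac1{2K}\sum_{u=1}^K\mathcal N(0,u\Sigma).$$

The covariance matrices are distinct multiples of $\Sigma$, so the factors differ by a fixed amount in every entry on or below the diagonal. Yet half the patients draw their covariates from a distribution common to all groups. Every classifier errs with probability at least $(1-\max_sw_s)/2$, for every $p$.

These $P_s$ are linearly independent and overlap with $C_0=K+1$. Under perfect adherence, Theorem 1(ii) above shows that no other algorithm can repair the problem. Under semi-continuous adherence with $K\le2\bar D$, the same covariate distributions permit consistent policy learning for almost every $\vartheta$.

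The application has four groups and three regimens. Three semi-continuous regimens have capacity six, so four groups are within the identified range. However, only 63 of the 745 treated observations show imperfect adherence, and only one of these is for Mavyret. That sample is too small for the nonparametric estimator to be useful, and Proposition 1 is the more realistic route. I have not reanalyzed the cohort, and the example does not show that its empirical conclusions are wrong.

## 5 Discussion and Conclusion

Group-wise unconfoundedness can support policy learning when patients cannot be classified. Once the covariates are relevant, the number of groups that can be recovered is set by the treatment design. Recording partial adherence and non-initiation may thus do more for identification than adding covariates.

The results have four limitations. First, adherence must be exogenous within groups, which can fail when side effects cause discontinuation. Second, the covariates used as a proxy must not affect treatment within groups. Third, identification is generic, and the constants deteriorate near the exceptional set. Fourth, Proposition 2 gives only a sufficient condition, without rates. The exact capacity with baseline functions remains open.

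## A Appendix – Proofs

Write $q=\dim\mathcal M$. Coordinate vectors are denoted $\mathbf e_s$ or $\mathbf e_t$, and $c_{-s}$ is $c$ without its $s$th entry.

For fixed responses, the exceptional sets below are null cones of arrays $(w_sf_s(t))\in(0,\infty)^{KL}$. They therefore remain null under the normalization $\sum_{s,t}w_sf_s(t)=1$ of design (F). They are semialgebraic jointly with the responses, so Fubini's theorem applies.

### A.1 Two Auxiliary Lemmas

**Lemma A.1.** *Let $\Xi$ be a smooth manifold of dimension less than $L'$, and let $a_1,\dots,a_{L'}:\Xi\to\mathbb R^K\setminus\{0\}$ be smooth. For almost every $F\in(\mathbb R^K)^{L'}$, no $\xi\in\Xi$ satisfies $a_t(\xi)^\top F(t)=0$ for all $t$.*

*Proof.* The solutions $(\xi,F)$ form a vector bundle of total dimension $\dim\Xi+(K-1)L'<KL'$. Its image under the smooth projection to $F$ is null. ∎

**Lemma A.2** (Regrouping). *Suppose the $P_s$ overlap. Let $\sum_sc_s=1$, $c_1>0$, and $C_0w_1|c_s|<c_1w_s$ for $s\ge2$. Define*

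$$w_1'=w_1/c_1,\qquad P_1'=P_1,\qquad Q_1'=\sum_sc_sQ_s,$$

$$w_s'P_s'=w_sP_s-(c_s/c_1)w_1P_1,\qquad Q_s'=Q_s\quad(s\ge2).$$

*If $Q'_1\ge0$, this is a mixture with the same observed distribution, and it inherits Assumption 2.*

*Proof.* The bound on $c_s$ makes each $w_s'P_s'$ a nonzero positive measure. In (1), the added terms $P_1\otimes Q_s$ cancel. The map from $(w_sP_s)_s$ to $(w'_sP'_s)_s$ is triangular and invertible. ∎

The response of $Q_1'$ on the cells is

$$M(c)=\frac{\sum_sc_sf_sm_s}{\sum_sc_sf_s},\qquad \frac{\partial M}{\partial c_s}=\frac{f_s\,(m_s-M)}{\sum_uc_uf_u}. \tag{2}$$

Suppose $Q'_1\ge0$ and $\sum_sc_sf_s$ is positive on all atoms and closed segments. Then $Q_1'$ satisfies Assumption 3 exactly when $M(c)\in\mathcal M$, because continuity inside the segments is automatic.

### A.2 Proof of Lemma 1

Consider designs (C) and (F), and the following properties.

- **(a)** If $\sum_sc_sf_s(m_s-\mu)=0$ with $\mu\in\mathcal M$, then $c$ has at most one nonzero entry.
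- **(b)** For each $s$, the $K-1$ vectors $(f_u/f_s)(m_u-m_s)$, $u\ne s$, are linearly independent modulo $\mathcal M$.

*Step 1: both properties hold for almost every $f$.* First let $K\le r$. Let $\Xi$ consist of the pairs $(c,\mu)$, where $c$ is a unit vector with at least two nonzero entries and $\mu\in\mathcal M$. Its dimension is $K-1+q<L$. The vector $a_t=(c_s(m_s(t)-\mu(t)))_s$ never vanishes, since at most one $m_s(t)$ equals $\mu(t)$. Lemma A.1 gives (a). For fixed $f_s$, the vectors in (b) range independently over open orthants of $\mathbb R^L$. Since $K-1\le r$, property (b) holds almost everywhere.

Now let $K\le\ell$. On $K$ equivalent cells, the matrix $(f_s(t))$ is invertible for almost every $f$. On these cells, the $m_s$ equal distinct constants $\beta_s$ and any $\mu\in\mathcal M$ equals a constant $\beta$. The equation in (a) gives $c_s(\beta_s-\beta)=0$ for all $s$, which proves (a). A dependence in (b) with coefficients $x_u$ gives $\sum_{u\ne s}x_u(\beta_u-\beta_s)f_u=\beta f_s$ on these cells, so $x=0$.

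*Step 2: a uniform inequality.* Properties (a) and (b) imply that, for some $\gamma>0$ and throughout a neighborhood of $(f,m)$,

$$\Big\|\sum_sc_sf_s(m_s-\mu)\Big\|\ge\gamma\min_s\|c_{-s}\|\quad\text{for all }c\in\mathbb R^K,\ \mu\in\mathcal M\cap[0,1]^L. \tag{3}$$

Otherwise there are $(f^j,m^j)\to(f,m)$, unit vectors $c^j$, and $\mu^j$ that violate (3) with $\gamma=1/j$. Pass to a convergent subsequence. By (a), $c^j\to\pm\mathbf e_s$ for some $s$, and hence $\mu^j\to m_s$. Divide the vector on the left of (3) by $f^j_s\|c^j_{-s}\|$ and reduce modulo $\mathcal M$. The $s$th term disappears. Along a further subsequence, $c^j_{-s}/\|c^j_{-s}\|$ tends to a unit vector $x$ with

$$\sum_{u\ne s}x_u(f_u/f_s)(m_u-m_s)\in\mathcal M.$$

This contradicts (b).

*Step 3: conclusion.* By (a) and its first row, $\Phi$ has rank $K$. Let $\phi=(1,g,g\mu)\in\mathcal V$ have projection $\Phi c$ on $\operatorname{span}\Phi$, at distance $\delta$. The left side of (3) is at most $2\delta$, so $\|c_{-s}\|\le2\delta/\gamma$ for some $s$. The first coordinate gives $|\sum_uc_u-1|\le\delta$. Hence $\|c-\mathbf e_s\|\le C\delta$ and $\|\phi-\Phi_s\|\le C\delta$, with $C$ locally uniform.

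*Design (L).* Write $H_s=\mathbb E_s[z(1,A)]$ and $\theta_s=(\beta_s,\tau_{s,d})^\top$, so that $\Phi_s=(1,H_s,H_s\theta_s)$. Moments determine finite signed measures on $[0,1]$. Thus $(H_1,\dots,H_K)$ has rank $2K$ for large $n$, and $\Phi$ has rank $K$.

If $(1,H,H\theta)\in\mathcal V$ is within $\delta$ of $\Phi c$, then $\|\sum_sc_sH_s(\theta_s-\theta)\|\le C\delta$. Therefore $|c_s|\,\|\theta_s-\theta\|\le C\delta$ for every $s$. All but at most one of the $\theta_s$ lie at least half their minimal spacing away from $\theta$. So $\min_s\|c_{-s}\|\le C\delta$, and Step 3 finishes the proof. ∎

### A.3 Proof of Theorem 1(i) and Proposition 1

By (1) and Assumption 2, $\mathcal H=\operatorname{span}\{Q_s\}$. The same holds for any competing model, so each of its components has the form $Q'=\sum_sc_sQ_s$. Since $Q'$ satisfies Assumption 3, we have $\Phi c\in\mathcal V$. Lemma 1 gives $\Phi c=\Phi_s$ for some $s$, and full rank gives $c=\mathbf e_s$.

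Every competing component is therefore one of the $Q_s$. These are linearly independent, so (1) determines the measures $w_sP_s$ once equal components are merged. ∎

### A.4 Proof of Theorem 1(ii) and (iii)

Put $\tau(\mu)=\mu(1,1)-\mu(0)$ and choose $g\in\mathcal M$ with $\tau(g)=1$.

**Part (ii).** Here $r\le K-1$ and $\ell\le K-1$. A *configuration* consists of $\mu_1,\dots,\mu_K\in\mathcal M$, with $\mu_1-\mu_2$ nowhere zero, and $\rho_1,\dots,\rho_K\in\mathbb R^L$ such that

$$\sum_s\rho_s=1,\qquad \sum_s\rho_s\mu_s=0. \tag{4}$$

Call it *spanning* if the vectors $\rho_s\mu_s$ span $\mathbb R^L/\mathcal M$. Equations (4) express $\rho_1,\rho_2$ as rational functions of the other variables, which are free. Spanning means that some minor, rational in these variables, is nonzero. So if one configuration is spanning, the spanning configurations are dense.

*Step 1: a spanning configuration exists.* This is trivial if $r=0$.

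Suppose $K=2$ and $r=1$. Since $\ell=1$, some $x\in\mathcal M$ has distinct positive entries. Taking $\mu_1=1$ and $\mu_2=-\lambda x$ gives $\rho_1\mu_1=\lambda x/(1+\lambda x)$. If this belonged to $\mathcal M$ for all small $\lambda>0$, every power of $x$ would belong to $\mathcal M$. The Vandermonde determinant would then give $\mathcal M=\mathbb R^L$, a contradiction.

Suppose $K\ge3$. Choose a set $I$ of $r$ cells whose coordinate vectors form a basis of $\mathbb R^L/\mathcal M$. When $r=K-1$, we can choose $I$ to contain two inequivalent cells $t',t''$. Indeed, if the cells of $I$ are all equivalent, then $I$ is a whole class because $\ell\le r$. Since $\sum_t\mathbf e_t\in\mathcal M$ and $\sum_{t\in I}\mathbf e_t\notin\mathcal M$, some $u\notin I$ has $\mathbf e_u\notin\mathcal M$. Exchanging $u$ into the basis gives the required set, as $r\ge2$.

Take $\mu_s\equiv s$ for $s\ge2$. Take $\mu_1\in\mathcal M$ with entries in $(0,1)$, and with $\mu_1(t')\ne\mu_1(t'')$ if $r=K-1$. The spaces

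$$\mathcal Y_t=\Big\{y\in\mathbb R^K:\ \sum_sy_s=0,\ \sum_sy_s/\mu_s(t)=0\Big\}$$

have dimension $K-2$. We can choose linearly independent $y_t\in\mathcal Y_t$ for $t\in I$, as follows.

If $r\le K-2$, choose them successively. If $r=K-1$, first note that $\mathcal Y_{t'}\ne\mathcal Y_{t''}$. Equality would put $\mathbf e_1$ in the span of $(1)_s$ and $(1/\mu_s(t'))_s$, which the second and third coordinates rule out. Start with $y_{t'}\in\mathcal Y_{t'}\setminus\mathcal Y_{t''}$ and choose independent vectors successively for all cells of $I$ except $t''$. Their span has dimension $K-2$ and differs from $\mathcal Y_{t''}$, so $y_{t''}$ can be chosen outside it.

Starting from any solution of (4), add $\lambda y_{t,s}/\mu_s(t)$ to $\rho_s(t)$ for $t\in I$. This preserves (4). As $\lambda\to\infty$, the vectors $\rho_s\mu_s/\lambda$ tend to $\sum_{t\in I}y_{t,s}\mathbf e_t$, and these limits span the quotient. The configuration is spanning for large $\lambda$.

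*Step 2: a model.* Let $\kappa=1/(2KC_0)$. Take a small $\eta>0$ and $\delta>0$ with $\delta\|g\|_\infty<\eta/2$. A configuration is given by

$$\mu_1=-\eta+\delta g,\quad \rho_1=\frac{1+\delta g}{1+\eta},\qquad \mu_s=1+\delta g,\quad \rho_s=\frac{\eta-\delta g}{(K-1)(1+\eta)}\quad(s\ge2).$$

Replace it by an arbitrarily close spanning configuration. All $\rho_s$ stay positive, $\rho_s<2\eta$ for $s\ge2$, and every $\tau(\mu_s)$ is arbitrarily close to $\delta$. For a small $\lambda>0$, define

$$w_s=\frac1K,\qquad c_s=\frac1L\sum_t\rho_s(t),\qquad f_s=\frac{\rho_s}{Lc_s},$$

$$m^\circ=\frac12-\lambda\delta(1-\kappa)g,\qquad m_s=m^\circ+\lambda\mu_s.$$

This is an interior cell parameter in either design. By (4), $\sum_sc_s=1$ and $M(c)=m^\circ\in\mathcal M$. Moreover, $\tau(m^\circ)=-\lambda\delta(1-\kappa)$, while every $\tau(m_s)/(\lambda\delta)$ is arbitrarily close to $\kappa$.

*Step 3: an open set of models.* By (2), $\partial M/\partial c_s=\lambda\rho_s\mu_s/c_s$. These vectors span $\mathbb R^L/\mathcal M$. Because $M$ is homogeneous of degree zero, its derivative remains onto this quotient when restricted to $\sum_sc_s=1$. By the implicit function theorem, every nearby $\vartheta$ has a nearby positive $c$ with $\sum_sc_s=1$ and $M(c)\in\mathcal M$. For small $\eta$, Lemma A.2 gives an equivalent model satisfying Assumptions 1–3.

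In the original model, every group has a positive effect. In the equivalent model, the posterior probability $x_1$ of group 1 given $X$ is at least $w_1/C_0$, which is arbitrarily close to $2\kappa$. The conditional effect divided by $\lambda\delta$ is uniformly arbitrarily close to

$$-x_1(1-\kappa)+(1-x_1)\kappa=\kappa-x_1.$$

It is therefore negative.

**Part (iii).** The space $\mathcal M_0=\{\mu\in\mathcal M:\tau(\mu)=0\}$ has codimension $r+1\le K-1$. At $c=\mathbf e_1$, the derivatives in (2) are $(f_s/f_1)(m_s-m_1)$ for $s\ge2$. As in the proof of (b), they span $\mathbb R^L/\mathcal M_0$ for almost every $\vartheta$.

Hence, for every small $x$, some $c$ near $\mathbf e_1$ has $\sum_sc_s=1$ and $M(c)\in m_1+xg+\mathcal M_0$. The densities $f_1m_1$ and $f_1(1-m_1)$ are bounded away from zero, so $\sum_sc_sQ_s$ is a probability distribution with positive density. Lemma A.2 changes the CATE $\tau_1(1,1)$ by $x$ and leaves the other groups' CATEs unchanged. ∎

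Corollary 1 follows because design (C) has $r=2\bar D\ge\bar D+1=\ell$.

### A.5 Proof of Theorem 2

Let $\mathcal C=\{(\int\varphi\,\mathrm dP_s)_s:\varphi\text{ bounded}\}$ and $J=\dim\mathcal C$. Then $\mathcal H=\{\sum_sc_sw_sQ_s:c\in\mathcal C\}$. The space $\mathcal C$ is the orthogonal complement of the linear relations among the $P_s$. In particular, $\mathbf e_s\in\mathcal C$ exactly when $P_s$ is not a combination of the others.

Fix distinct responses and put $F_s=w_sf_s$. For almost every $F$, the map $c\mapsto\sum_sc_sF_s$ has rank $\min\{J,L\}$ on $\mathcal C$. So $\dim\mathcal H\le r<L$ implies that $J\le r$ and that the map $\mathcal C\to\mathcal H$ is bijective.

An admissible element satisfies $\sum_sc_sF_s(m_s-\mu)=0$ for some $\mu\in\mathcal M$. Apply Lemma A.1 as in Section A.2, with $c$ restricted to the unit sphere of $\mathcal C$. The dimension is now $J-1+q<L$. For almost every $F$, an admissible element therefore has only one nonzero $c_s$, and so equals $Q_s$. Conversely, $Q_s$ is an admissible element whenever $\mathbf e_s\in\mathcal C$. This proves (i).

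The admissible elements span $\mathcal H$ exactly when $\mathcal C$ is spanned by coordinate vectors. Since $(1,\dots,1)\in\mathcal C$, this means $\mathcal C=\mathbb R^K$, which is Assumption 2. ∎

### A.6 Proof of Proposition 2

For almost all responses, each difference $m_s-m_u$, $s\ne u$, takes different values on inequivalent cells. Fix such responses. I first show that, for almost every $f$, the equation

$$\sum_sf_s\,\big(c_s(m_s-\mu)+b_s\big)=0,\qquad \mu\in\mathcal M,\ b\in\mathbb R^K, \tag{5}$$

has no solution in which $c$ has two or more nonzero entries.

Normalize $\|c\|=1$ and, by changing $b$, $\mu(0)=0$. Put $a_t=(c_s(m_s(t)-\mu(t))+b_s)_s$. If $c_s,c_u\ne0$, then $m_s-m_u$ is constant on the cells where $a_t=0$. These cells therefore lie in one equivalence class.

If there are no such cells, Lemma A.1 applies with dimension $2K+q-2<L$. Otherwise, fix the class. Then $b$ is a smooth function of $(c,\mu)$, and Lemma A.1 applies to the cells outside the class, with dimension $K+q-2<L-\ell$. This proves the claim.

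Since $K-1\le r$, we may also assume that the ratios $f_u/f_s$, $u\ne s$, are linearly independent modulo $\mathcal M$ for each $s$. In particular, the $f_s$ are linearly independent.

Consider a competing model. Its treatment densities lie in $\operatorname{span}\{f_s\}$, since both models have the same distribution of $(X,T)$. For one of its groups, with curves $f',m'$, choose a bounded $\varphi$ that integrates to one against that group's $w'P'$ and to zero against the others. Compute the distribution of $T$ weighted by $\varphi(X)$, and by $\varphi(X)Y$, in both models. The baseline functions contribute only linear combinations of treatment densities. Thus, on the whole support,

$$f'=\sum_sc_sf_s,\qquad f'm'=\sum_sf_s(c_sm_s+b_s)$$

for some $c,b$. The claim about (5) gives $c=\mathbf e_s$. Independence of the ratios then gives $b_u=0$ for $u\ne s$. Hence $f'=f_s$ and $m'=m_s+b_s$, so the CATEs agree.

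The distribution of $(X,T)$ now determines each $w_sP_s$, after merging groups with the same treatment distribution. These objects determine all welfare differences. ∎

### A.7 Proof of Theorem 3

Put $h=1$ in designs (F) and (L). Let $\tilde G=\operatorname{diag}(w)\,G\operatorname{diag}(w)$ and $\Omega=\Phi\tilde G\Phi^\top$. This matrix has rank $K$, range $\operatorname{span}\Phi$, and nonzero eigenvalues in $[\epsilon^5,C]$.

*Step 1: the U-statistics.* Every scalar function $\psi$ used by the estimator satisfies $|\mathbb E_s\psi|\le C$ and $\mathbb E_s\psi^2\le C/h$. Write $\bar\psi=(\mathbb E_s\psi)_s$. Conditional independence gives $\mathbb EU(\psi,\psi')=\bar\psi^\top\tilde G\bar\psi'$.

Each summand of $U$ has second moment at most $C/h^2$. Its conditional expectation given patient $i$ is

$$\psi_i\sum_uw_u\,\mathbb E_u[\psi']\int k(X_i,x)\,\mathrm dP_u(x),$$

which has second moment at most $C/h$. The same bound holds given patient $j$. Counting pairs of summands that share one or two patients gives

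$$\operatorname{Var}U(\psi,\psi')\le \frac C{Nh}+\frac C{(Nh)^2}.$$

In design (C), a Taylor expansion gives $\mathbb E_sz_t=f_s(t)+O(h^\alpha)$ and $\mathbb E_s[z_tY]=f_s(t)m_s(t)+O(h^\alpha)$, uniformly in $t$. The other designs have no bias. With $\Delta=\|\hat\Omega-\Omega\|$, it follows that

$$\mathbb E\Delta\le C\delta_N,\qquad \mathbb E\|U(Z,\psi)-\Phi\tilde G\bar\psi\|\le C\delta_N. \tag{6}$$

*Step 2: the groups.* Let $\mathcal E=\{\Delta\le\Delta_0\}$ for a small constant $\Delta_0$. By Markov's inequality, $\Pr[\mathcal E^c]\le C\delta_N$.

Let $\mathsf P$ project on $\operatorname{span}\Phi$. On $\mathcal E$, both $\hat{\mathsf P}$ and $\hat\Omega^-$ are contour integrals of the resolvent around the leading eigenvalues. The contour can be kept a constant distance from zero and from both spectra. The resolvent identity gives

$$\|\hat{\mathsf P}-\mathsf P\|+\|\hat\Omega^--\Omega^+\|\le C\Delta.$$

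The matrix $\Phi$ is feasible in the estimator's second step, so $\|(I-\hat{\mathsf P})\hat\Phi\|_F\le C\Delta$. Every column of $\hat\Phi$ is thus within $C\Delta$ of $\operatorname{span}\Phi$. By Assumption 4(ii), it is within $C\Delta$ of some $\Phi_s$. Distinct columns of $\hat\Phi$ are at least $\epsilon$ apart, so this matching is a permutation when $\Delta_0$ is small. Relabel accordingly.

*Step 3: the CATEs.* Since $\Phi^\top\Omega^+\Phi=\tilde G^{-1}$, we have $\Phi_s^\top\Omega^+\Phi\tilde G\bar\psi=\mathbb E_s\psi$. Step 2 and (6) give

$$\mathbb E\big[|\hat{\mathbb E}_s\psi-\mathbb E_s\psi|\,\mathbf 1_{\mathcal E}\big]\le C\delta_N. \tag{7}$$

If $b\ge\epsilon$ and $|a/b|\le1$, the truncated ratio $\hat a/\hat b$ differs from $a/b$ by at most $C(|\hat a-a|+|\hat b-b|)$. This is immediate when $|\hat b-b|\le b/2$ and follows from truncation otherwise. Combining this with (7), the bias bounds, and the bound on $\Pr[\mathcal E^c]$ proves the CATE bound. It also gives $\mathbb E|\hat V_s(d)-V_s(d)|\le C\delta_N$.

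*Step 4: regret.* The vector $R$ is bounded, and the smallest singular value of $\Lambda$ is at least $\epsilon/2$. The scores $\Gamma_i(d)=V(d)^\top\Lambda^+R_i$ are therefore bounded, and

$$\mathbb E[\Gamma_i(d)\mid X_i,S_i=s]=V(d)^\top\Lambda^+\Lambda\mathbf e_s=V_s(d).$$

Thus $\mathbb E\,\Gamma_i(\pi(X_i))=W(\pi)$.

For a bounded variable multiplied by the indicators of a class of VC dimension $v$, the expected supremum of the centered sample mean is at most $C\sqrt{v/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Summing over $d$ gives

$$\mathbb E\sup_{\pi\in\Pi}\Big|\frac1N\sum_i\Gamma_i(\pi(X_i))-W(\pi)\Big|\le C\sqrt{v/N}.$$

By (7), the event $\mathcal E\cap\{\|\hat\Lambda-\Lambda\|\le\epsilon/4\}$ has probability at least $1-C\delta_N$. On it,

$$\max_{i,d}|\hat\Gamma_i(d)-\Gamma_i(d)|\le C\big(\|\hat\Lambda-\Lambda\|+\max_d\|\hat V(d)-V(d)\|\big).$$

Regret is at most one, and at most twice the uniform error in estimated welfare. Taking expectations completes the proof. ∎

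### A.8 Proof of Theorem 4

*Step 1: a model without treatment effects.* Take the given overlapping $P_s$, equal weights, and constant responses $m_s\equiv\beta_s$ with distinct $\beta_s\in(0,1)$. Choose cell values $f_s$ for which Lemma 1 applies and

$$f_2(0)\ne f_1(0),\qquad \frac{f_2(1,1)}{f_1(1,1)}\ne\frac{f_2(0)}{f_1(0)}. \tag{8}$$

Extend them to smooth positive densities on the segments, with total mass one. Write $\varrho_s(d)=\Pr[D=d\mid S=s]$. By (8), $\varrho_1\ne\varrho_2$, so the numbers $\gamma_d=(\beta_2-\beta_1)\varrho_2(d)/\varrho_1(d)$ are not all equal.

*Step 2: two alternatives.* For small $\eta$ of either sign, apply Lemma A.2 with $c=(1-\eta,\eta,0,\dots,0)$. The observed distribution is unchanged. The first group now has density $f^\eta=(1-\eta)f_1+\eta f_2$ and response

$$\tilde m^\eta=\beta_1+\eta(\beta_2-\beta_1)f_2/f^\eta.$$

This response is smooth on the segments, but has jumps of size $O(\eta)$ at their ends:

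$$J_{d,0}=\tilde m^\eta(0)-\tilde m^\eta(d,0+),\qquad J_{d,1}=\tilde m^\eta(d,1)-\tilde m^\eta(d,1-).$$

Let $\omega$ be smooth, with $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$, and put $b=|\eta|^{1/\alpha}$. Keep the response at the atoms, and on the segments replace it by

$$m^\eta(d,a)=\tilde m^\eta(d,a)+J_{d,0}\,\omega(a/b)+J_{d,1}\,\omega((1-a)/b).$$

The resulting model satisfies design (C). The correction has Hölder norm $O(|\eta|b^{-\alpha})=O(1)$. The cell parameter and $G$ converge to their original values as $\eta\to0$, and overlap keeps the kernel's second moments bounded. By Lemma 1, Assumption 4 holds with one $\epsilon>0$ for all small $\eta$.

*Step 3: the alternatives are hard to distinguish.* The correction changes a Bernoulli probability, bounded away from zero and one, by $O(\eta)$ on an event of probability $O(b)$. Discarding the group label cannot increase Kullback–Leibler divergence. The divergence of the observed sample from the original one is therefore at most $CN|\eta|^{2+1/\alpha}$.

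Take $\eta=c_0N^{-\alpha/(2\alpha+1)}$, with $c_0>0$ small enough that this is at most $1/8$. By Pinsker's inequality, the samples under $\eta$ and $-\eta$ are within total variation distance $1/2$.

*Step 4: their losses conflict.* Only the first group has treatment effects. By (8), its CATE at $(1,1)$ under $\pm\eta$ is $\pm\zeta\eta+O(\eta^2)$, with $\zeta\ne0$. The sums of the group CATEs in the two models thus differ by $2|\zeta|\eta+O(\eta^2)$. For any estimate, the two estimation losses add up to at least $|\zeta|\eta/K$ when $\eta$ is small.

The first group's policy values under $\pm\eta$ are $\beta_1\pm\eta\gamma_d+o(\eta)$. In both models, this group has covariate distribution $P_1$ and weight $w_1+O(\eta)$, and a constant rule is optimal. Hence, uniformly over all rules $\pi$,

$$\operatorname{Reg}_\eta(\pi)+\operatorname{Reg}_{-\eta}(\pi)=w_1\eta\,\big(\max_d\gamma_d-\min_d\gamma_d\big)+o(\eta).$$

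In each problem, the two losses are nonnegative and their sum is at least a constant multiple of $\eta$. Integrate this inequality against the common part of the two sampling distributions, which has mass at least $1/2$. One of the two risks is then at least $cN^{-\alpha/(2\alpha+1)}$. ∎
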